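# Sharp conditions for semi-modular posteriors to dominate the cut posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting feedback protects a Bayesian analysis from a misspecified module, but it also discards whatever useful information that module carries. Frazier and Nott (2023) proposed recovering some of it with a shrinkage semi-modular posterior. Their sufficient condition for beating the cut posterior is that the trace of a certain matrix exceeds twice its largest eigenvalue. Their argument controls the posterior mean, and we show that no mixture of the cut and full posteriors with a regular weight can dominate once posterior spread is counted. We replace the mixture by a tilted posterior with the same limiting mean. For this posterior, dominance in posterior risk is possible if and only if an orthogonality condition holds and the trace exceeds 4/3 times the largest eigenvalue. We then remove both the trace condition and the smoothness of the loss. If the suspect module informs at least two directions, a single semi-modular posterior places more expected mass than the cut posterior on every Mahalanobis ball around the truth, under every local misspecification. One direction is not enough.

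## 1 Introduction

A Bayesian model built from several modules is only as reliable as the least reliable of them, because shared parameters carry errors from one module to the next. The cut posterior blocks this by learning the shared parameters from the trusted module alone (Liu et al., 2009; Plummer, 2015; Jacob et al., 2017). Semi-modular posteriors (SMPs) admit part of the blocked information (Carmona and Nicholls, 2020; Nicholls et al., 2022). It is natural to ask whether the amount admitted can be chosen so that the result is never worse than the cut posterior.

Frazier and Nott (2023), hereafter FN, study this question under local misspecification. They mix the cut and full posteriors with a James–Stein weight, and assess the mixture by its posterior risk, or P-risk (Castillo, 2014; Lee and Lee, 2018). Let $\Upsilon$ be the curvature of the loss and $\mathcal M$ the difference between the cut and full posterior covariances. Their Theorem 1 asserts dominance over the cut posterior for shrinkage constants
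$$0<\gamma\le 2\operatorname{tr}\Upsilon\mathcal M-4\lambda_{\max}(\Upsilon\mathcal M).$$
This range is empty unless the shared parameter has dimension at least three. FN note that their condition is only sufficient, and leave discontinuous losses for later work.

The same trace condition appears throughout the literature on combining unbiased and biased point estimators. That literature includes Green and Strawderman (1991), Hansen (2016) and, recently, Jing et al. (2026) and Wang and Lin (2026). For a normal mean, the condition is necessary among spherically symmetric shrinkage rules (Bock, 1975; Brown, 1975). Matrix weights replace it by the requirement of three dimensions (Berger, 1976; Tan, 2015). All these results concern a point estimator under one quadratic loss.

We make two main contributions. First, we lower the constant in the trace condition from 2 to 4/3 for P-risk, and prove that 4/3 is sharp among all weights that are asymptotically functions of the discrepancy between the cut and full posteriors. The critical dimension for P-risk is therefore two rather than three. Second, we construct an SMP that dominates the cut posterior simultaneously for all nondecreasing functions of the Mahalanobis distance, including discontinuous ones, with no trace condition. This is a posterior version of universal domination (Hwang, 1985). By contrast, no point estimator universally dominates the usual estimator of a normal mean with identity covariance, in any dimension (Brown and Hwang, 1989). Along the way we identify two corrections that Theorem 1 of FN needs.

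Section 2 gives the framework and explains why mixtures fail. Section 3 introduces tilted SMPs and an example. Section 4 contains the main results, and Section 5 concludes. Proofs are in the appendices.

## 2 Setup and Discussion of Posterior Risk

### 2.1 Setup

The assumed model is $f(z\mid\theta)=f_1(z\mid\theta_1)f_2(z\mid\theta_1,\theta_2)$, where $\theta_j\in\mathbb R^{d_j}$, $d=d_1+d_2$, and $f_2$ is the suspect module. Given data $z_{1:n}$, write $\pi_{\rm full}$ for the ordinary posterior and
$$\pi_{\rm cut}(\theta\mid z_{1:n})=\pi_{\rm cut}(\theta_1\mid z_{1:n})\,\pi(\theta_2\mid\theta_1,z_{1:n}),\qquad \pi_{\rm cut}(\theta_1\mid z_{1:n})\propto f_1(z_{1:n}\mid\theta_1)\pi(\theta_1).$$
Their means are $\bar\theta_{\rm full}$ and $\bar\theta_{\rm cut}$. We write $\|x\|_A^2=x^\top Ax$, and $A^+$ for the Moore–Penrose inverse.

Let $s=(s_1^\top,s_2^\top)^\top$ be the score of $f$ for one observation at $\theta_0$. Let $s_p$ be the score of $f_1$ with respect to $\theta_1$, and $s_c$ the score of $f_2$ with respect to $\theta$. Expectation under $f(\cdot\mid\theta_0)$ is denoted by $\mathbb E_0$.

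**Assumption 1** (Local Misspecification). Under $\mathbb E_0$, the scores $s_p$ and $s_c$ are centred and uncorrelated, and $\mathcal I_{p(11)}=\operatorname{Var}s_p$ and $\mathcal I=\operatorname{Var}s$ are finite and positive definite. The data are i.i.d. with density $f(z\mid\theta_0)\{1+g(z)/\sqrt n\}$. Here $g$ is square integrable and bounded below, with $\mathbb E_0g=0$ and $\mathbb E_0gs_p=0$.

This is the perturbation scheme of FN. We write $\mathbb E_n$ for expectation under it, and put $\eta=(\eta_1^\top,\eta_2^\top)^\top=\mathbb E_0gs$. "For all $\eta$" means for all such $g$. With $\mathcal I_{11.2}=\mathcal I_{11}-\mathcal I_{12}\mathcal I_{22}^{-1}\mathcal I_{21}$, define
$$\Sigma=\mathcal I_{p(11)}^{-1},\qquad W=\Sigma-\mathcal I_{11.2}^{-1},\qquad G=\begin{pmatrix}I\\-\mathcal I_{22}^{-1}\mathcal I_{21}\end{pmatrix},$$
$$\Sigma_{\rm cut}=G\Sigma G^\top+\operatorname{diag}(0,\mathcal I_{22}^{-1}),\qquad \mathcal M=\Sigma_{\rm cut}-\mathcal I^{-1}=GWG^\top.$$
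We have $0\preceq W\prec\Sigma$. The rank $r$ of $W$ is the number of directions of $\theta_1$ about which the second module is informative.

Let $S_n$, $S_{p,n}$ and $S_{2,n}$ be the sums of $s$, $s_p$ and $s_2$ over the sample, divided by $\sqrt n$. Put
$$X_n=G\Sigma S_{p,n}+\begin{pmatrix}0\\ \mathcal I_{22}^{-1}S_{2,n}\end{pmatrix},\qquad D_n=\sqrt n(\bar\theta_{1,\rm cut}-\bar\theta_{1,\rm full}).$$
We write $\pi\approx N(m_n,V_n)$ if the density of $t=\sqrt n(\theta-\theta_0)$ under $\pi$ satisfies
$$\int(1+\|t\|^3)\,|\pi(t)-N(t;m_n,V_n)|\,\mathrm dt=o_p(1).$$

**Assumption 2** (Regularity). When $g=0$, $\pi_{\rm cut}\approx N(X_n,\Sigma_{\rm cut})$ and $\pi_{\rm full}\approx N(\mathcal I^{-1}S_n,\mathcal I^{-1})$.

Assumption 2 is the Bernstein–von Mises property for the correctly specified model. See Pompe and Jacob (2021) and Appendix C of FN for results of this type for cut posteriors. We assume it with moments because P-risk involves posterior moments.

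**Lemma 1.** *Under Assumptions 1–2, the approximations in Assumption 2 hold for every $g$, and $(X_n,D_n)\Rightarrow(X,D)$, where*
$$D\sim N(\mu,W),\qquad X=\begin{pmatrix}0\\ b\end{pmatrix}+G(D-\mu)+U.$$
*Here $U\sim N(0,\mathcal I^{-1})$ is independent of $D$, $\mu=-\mathcal I_{11.2}^{-1}G^\top\eta$ and $b=\mathcal I_{22}^{-1}\eta_2$. Jointly, $\mathcal I^{-1}S_n\Rightarrow X-GD$. As $g$ varies, $(\mu,b)$ takes every value in $\operatorname{range}(W)\times\mathbb R^{d_2}$.*

We call a data-dependent weight $\widehat\omega\in[0,1]$ *regular* if there is a Borel function $\omega$ such that $(X_n,D_n,\widehat\omega)\Rightarrow(X,D,\omega(D))$ for all $\eta$. The weights of FN are regular. A regular weight is *trivial* if $\omega=0$ almost everywhere on $\operatorname{range}(W)$.

### 2.2 The Impact of Posterior Spread

**Assumption 3** (Loss). The loss $q\ge0$ satisfies $|q(\theta,\theta_0)-\|\theta-\theta_0\|_\Upsilon^2|\le M\|\theta-\theta_0\|^3$ on $\mathbb R^d$, for some $\Upsilon\succeq0$ and $M<\infty$.

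Our $\Upsilon$ is half the Hessian used by FN, which only rescales $\gamma$. Put
$$Q=G^\top\Upsilon G,\qquad C=\Upsilon_{21}-\Upsilon_{22}\mathcal I_{22}^{-1}\mathcal I_{21}.$$
The matrices $QW$ and $\Upsilon\mathcal M$ have the same nonzero eigenvalues.

For a posterior $\pi$ with mean $\bar\theta$, and for $\kappa\in[0,1]$, define
$$\mathrm R_\kappa(\pi)=\lim_{\nu\to\infty}\liminf_{n\to\infty}\mathbb E_n\min\left\{n(1-\kappa)\,q(\bar\theta,\theta_0)+n\kappa\int q(\theta,\theta_0)\pi(\theta\mid z_{1:n})\,\mathrm d\theta,\ \nu\right\}.$$
Then $\mathrm R_1$ is the P-risk as FN define it, and $\mathrm R_0$ is the asymptotic risk of the posterior mean. The first step of FN's proof equates the two. In fact they differ by the expected posterior spread, and for mixtures the difference is decisive.

**Proposition 1.** *Let Assumptions 1–3 hold with $\Upsilon\mathcal M\ne0$, and let $\widehat\omega$ be regular. If*
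$$\mathrm R_1\{(1-\widehat\omega)\pi_{\rm cut}+\widehat\omega\pi_{\rm full}\}\le\mathrm R_1(\pi_{\rm cut})\quad\text{for all }\eta,$$
*then $\widehat\omega$ is trivial.*

**Remark 1.** Theorem 1 of FN must therefore be read as a statement about $\mathrm R_0$. A mixture has the additional covariance $\omega(1-\omega)GDD^\top G^\top$, which comes from the separation of its components. The posteriors of the next section avoid this term.

## 3 Semi-Modular Inference

### 3.1 Tilted semi-modular posteriors

Fix a matrix $B$ with $0\preceq B\preceq W$. It specifies the reduction in the covariance of $\theta_1$ at full weight, and the default is $B=W$. Hats on matrices denote consistent estimators, with $0\preceq\widehat B\prec\widehat\Sigma$. Ranks are treated as known, so that projections and pseudo-inverses are also estimated consistently.

For $\omega\in[0,1]$ put
$$\widetilde\theta_1=\bar\theta_{1,\rm cut}-\widehat\Sigma\widehat W^+(\bar\theta_{1,\rm cut}-\bar\theta_{1,\rm full}),\qquad J_\omega=(\widehat\Sigma-\omega\widehat B)^{-1}-\widehat\Sigma^{-1}\succeq0.$$
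The *tilted SMP* is
$$\pi^B_\omega(\theta\mid z_{1:n})\propto\pi_{\rm cut}(\theta_1\mid z_{1:n})\exp\left\{-\frac n2\|\theta_1-\widetilde\theta_1\|_{J_\omega}^2\right\}\pi(\theta_2\mid\theta_1,z_{1:n}).\tag{1}$$

Here $\widetilde\theta_1$ is the second module's estimate of $\theta_1$, and (1) updates the cut posterior with this estimate at a discounted precision. Modelling the bias of an external source as Gaussian leads to discounting of this kind (Pocock, 1976; Jing et al., 2026, Remark 5). The conditional posterior of $\theta_2$ is unchanged, and (1) can be computed by reweighting draws from the cut posterior.

**Lemma 2.** *Under Assumptions 1–2, for any regular weight,*
$$\pi^B_{\widehat\omega}\approx N\big(X_n-\widehat\omega\,GBW^+D_n,\ \Sigma_{\rm cut}-\widehat\omega\,GBG^\top\big).\tag{2}$$
*If Assumption 3 also holds then, with $\omega=\omega(D)$,*
$$\begin{aligned}\mathrm R_\kappa(\pi^B_{\widehat\omega})-\mathrm R_\kappa(\pi_{\rm cut})={}&\mathbb E\big[\omega^2\|BW^+D\|_Q^2-2\omega(D-\mu)^\top QBW^+D-\kappa\omega\operatorname{tr}QB\big]\\&-2b^\top CBW^+\mathbb E[\omega D].\end{aligned}\tag{3}$$

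For $\gamma_n\to\gamma>0$ in probability, we use the shrinkage weight
$$\widehat\omega_+=\min\big\{1,\ \gamma_n/\|\widehat B\widehat W^+D_n\|^2_{\widehat Q}\big\}.\tag{4}$$
When $B=W$, the limit in (2) moves from the cut to the full posterior as the weight goes from 0 to 1. In that case the weight (4) and the resulting posterior mean agree asymptotically with those of FN.

### 3.2 Example: Biased Mean in Two Dimensions

Suppose the first module has $n$ observations from $N(\theta_1,I_2)$. The second has $n$ observations modelled as $N\{\theta_1,\operatorname{diag}(\sigma_1^2,\sigma_2^2)\}$, with known variances and a mean that may be biased. Take a flat prior, squared error loss and $B=W$. The normal limits above are then exact, with $W=\operatorname{diag}(w_1,w_2)$ and $w_i=1/(1+\sigma_i^2)$.

The range of $\gamma$ in FN's theorem is empty here for all variances. Theorem 1 below shows that dominance in P-risk is possible precisely when $1/3<w_1/w_2<3$.

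If $w_1=w_2=w$, then (1) is the power posterior of Carmona and Nicholls (2020), with exponent $\omega(1-w)/(1-\omega w)$. Take $\gamma=2w$ and write $\chi^2=\|D\|^2/w$. Equation (B.1) gives, for every bias,
$$\mathrm R_1(\pi_{\rm cut})-\mathrm R_1(\pi^W_{\widehat\omega_+})=w\,\mathbb E\big[(6-\chi^2)\mathbb I(\chi^2\le2)\big]>0.$$
At zero bias this gain is $(4-2/e)w$, while the full posterior gains $4w$. The SMP thus keeps about 82% of the advantage of full Bayesian inference when the model is correct, and has smaller P-risk than the cut posterior at every bias.

## 4 Dominating the cut posterior

### 4.1 The P-risk of tilted SMPs

Our first result determines exactly when a tilted SMP can dominate the cut posterior.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\kappa\in[0,1]$, and let $0\preceq B\preceq W$ with $QB\ne0$. Put*
$$\bar\gamma=(2+\kappa)\operatorname{tr}QB-4\lambda_{\max}(QB).$$

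*(i) If $CB=0$ and $0<\gamma\le\bar\gamma$, then for all $\eta$,*
$$\mathrm R_\kappa(\pi_{\rm cut})-\mathrm R_\kappa(\pi^B_{\widehat\omega_+})>\delta(\eta):=\frac{\gamma(\bar\gamma-\gamma)}{\gamma+\operatorname{tr}QBW^+B+\|BW^+\mu\|_Q^2}\ge0.$$

*(ii) Under the same conditions, $\mathrm R_\kappa(\pi^B_{\widehat\omega_+})<\mathrm R_\kappa(\pi_{\rm full})$ whenever*
$$\|\mathcal I^{-1}\eta\|_\Upsilon^2-\|\mathcal I_{22}^{-1}\eta_2\|^2_{\Upsilon_{22}}\ge(1+\kappa)\operatorname{tr}\Upsilon\mathcal M-\delta(\eta).$$

*(iii) If $CB\neq0$ or $\bar\gamma\le0$, then every regular weight satisfying $\mathrm R_\kappa(\pi^B_{\widehat\omega})\le\mathrm R_\kappa(\pi_{\rm cut})$ for all $\eta$ is trivial.*

*In particular, for $B=W$, some regular weight dominates the cut posterior in P-risk if and only if*
$$CW=0\qquad\text{and}\qquad\operatorname{tr}\Upsilon\mathcal M>\tfrac43\lambda_{\max}(\Upsilon\mathcal M).$$

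**Remark 2.** For $\kappa=0$ and $B=W$, part (i) gives FN's range of $\gamma$. The calculation in that case is standard; see Tan (2015) and Jing et al. (2026, Theorem 2.1). For P-risk the upper limit of the range increases by $\operatorname{tr}\Upsilon\mathcal M$. Part (iii) imposes no symmetry or smoothness on the weight, and it includes the boundary case $\bar\gamma=0$.

**Remark 3.** The condition $CB=0$ does not appear in FN. It is needed, even for $\mathrm R_0$, because the cut posterior for $\theta_2$ is itself biased, which produces the last term in (3). It holds for every loss that depends only on $\theta_1$, and for Kullback–Leibler loss, where $\Upsilon=\mathcal I/2$. For squared error on all of $\theta$ with $B=W\succ0$, it holds only if $\mathcal I_{21}=0$.

Choosing $B$ in the manner of Berger (1976) turns the trace condition into a rank condition. Let $P_{\mathcal N}$ be the orthogonal projection onto $\mathcal N=\operatorname{range}(W)\cap\ker C$, and put $r_\Upsilon=\operatorname{rank}(P_{\mathcal N}QP_{\mathcal N})$.

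**Corollary 1.** *Let Assumptions 1–3 hold.*

*(i) Some tilted SMP with a regular weight has smaller P-risk than the cut posterior for all $\eta$ if and only if $r_\Upsilon\ge2$.*

*(ii) If $\Upsilon\succ0$ and $r\ge2$ then, whatever $C$ is, some data-dependent distribution has smaller P-risk than the cut posterior for all $\eta$. If $r\ge3$, it can be chosen to have smaller $\mathrm R_0$ as well.*

FN's hypothesis implies $r\ge3$. For positive definite $\Upsilon$, part (ii) therefore restores their inadmissibility conclusion under both readings of the risk. The distribution in part (ii) also adjusts the conditional law of $\theta_2$.

### 4.2 Dominance for all monotone losses

Theorem 1 compares posteriors through one second moment. We now compare the mass they place near $\theta_0$ at every radius.

Let $P$ be the orthogonal projection onto the range of $\Sigma^{-1/2}W\Sigma^{-1/2}$, and let $w$ be the smallest positive eigenvalue of that matrix. Put
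$$B_*=w\Sigma^{1/2}P\Sigma^{1/2}\preceq W,\qquad \widehat\omega_*=\min\left\{1,\ \frac{\gamma\widehat w}{c\widehat w^2+\|\widehat B_*\widehat W^+D_n\|^2_{\widehat\Sigma^{-1}}}\right\},\qquad\pi_*=\pi^{B_*}_{\widehat\omega_*}.$$
We call a pair of positive numbers $(\gamma,c)$ *suitable for $r$* if
$$\begin{cases}c\ge r+2+\gamma\ \text{ and }\ 2(1+K)(1+K\gamma)\le3(r-1),\quad K=\dfrac{c+2}{c-\gamma},&r\ge3,\\[2mm] \gamma\le\gamma_0\ \text{ and }\ c\ge c_0,&r=2.\end{cases}\tag{5}$$
Here $\gamma_0$ and $c_0$ are absolute constants supplied by Lemma B.1. For $r\ge3$, the choice $\gamma=(r-2)/4$ with any $c\ge4r$ is suitable, because then $K\le5/4$. Posterior probabilities are denoted by $\Pi$.

**Theorem 2.** *Let Assumptions 1–2 hold, and let $\Upsilon$ be either $\Sigma_{\rm cut}^{-1}$ or $\operatorname{diag}(\Sigma^{-1},0)$.*

*(i) Suppose $r\ge2$, $(\gamma,c)$ is suitable for $r$, and $c\ge\gamma/w$. Then for all $\eta$ and all $u>0$,*
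$$\lim_{n\to\infty}\mathbb E_n\Pi_*\big(n\|\theta-\theta_0\|_\Upsilon^2\le u\mid z_{1:n}\big)>\lim_{n\to\infty}\mathbb E_n\Pi_{\rm cut}\big(n\|\theta-\theta_0\|_\Upsilon^2\le u\mid z_{1:n}\big).\tag{6}$$
*Consequently $\pi_*$ has smaller P-risk than $\pi_{\rm cut}$, for all $\eta$, when $nq$ is replaced by $\ell(n\|\theta-\theta_0\|^2_\Upsilon)$. Here $\ell\ge0$ is any nondecreasing function that is nonconstant on $(0,\infty)$ and satisfies $\ell(u)=O(1+u^{3/2})$.*

*(ii) If in addition $r\ge3$, then for all $\eta$ we have $\mathrm R_0(\pi_*)<\mathrm R_0(\pi_{\rm cut})$ under the loss $\|\theta-\theta_0\|_\Upsilon^2$. Moreover, the limiting normal law of $\pi_*$ has a larger expected log density at the true value than that of $\pi_{\rm cut}$.*

*(iii) Suppose $r=1$. If a tilted SMP with $B\neq0$ and a regular weight satisfies (6) with "$\ge$" for all $\eta$ and $u$, then its weight is trivial.*

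**Remark 4.** The two choices of $\Upsilon$ give the Mahalanobis distances of the cut posterior for $\theta$ and for $\theta_1$. The posterior $\pi_*$ does not depend on $\ell$. One posterior therefore serves for absolute, quadratic, truncated and zero–one loss. The rank condition $r\ge2$ is the only condition on the information matrices.

**Remark 5.** P-risk rewards concentration and is not a proper scoring rule. Collapsing the cut posterior onto its mean would lower it. This is why we work within the family (1), where the variance falls only by the amount that Bayes' rule attaches to the information borrowed. Part (ii) shows that, for $r\ge3$, the same posterior also improves the point estimate and a proper score.

## 5 Discussion

For tilted SMPs with regular weights, the conditions for dominating the cut posterior are now exact. The P-risk threshold is 4/3, and two informative directions suffice. In the Mahalanobis distance, two directions also suffice for dominance at every radius.

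Several questions remain. The constants in (5) are sufficient and have not been optimized, and for $r=2$ we prove only that they exist. Our converses concern the family (1), which differs from likelihood tempering when the two modules have non-proportional information. We make no claim about the frequentist coverage of credible sets.

## A Proofs of Preliminary Results

**Proof of Lemma 1.** Under $g=0$, the log likelihood ratio of the perturbed law is $n^{-1/2}\sum_ig(z_i)-\mathbb E_0g^2/2+o_p(1)$. The perturbed laws are therefore contiguous, and Assumption 2 transfers to them. By Le Cam's third lemma, the normalized score sums are jointly asymptotically normal. Their covariances are unchanged, and their means are their covariances with $g$.

Block inversion gives $\mathcal I^{-1}=G\mathcal I_{11.2}^{-1}G^\top+\operatorname{diag}(0,\mathcal I_{22}^{-1})$. Hence, with $s_D=\Sigma s_p-\mathcal I_{11.2}^{-1}G^\top s$,
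$$D_n=n^{-1/2}\sum_is_D(z_i)+o_p(1),\qquad X_n-\mathcal I^{-1}S_n=GD_n+o_p(1).$$
We have $\operatorname{Cov}(s_p,s)=(\mathcal I_{p(11)},0)$ and $G^\top\mathcal I=(\mathcal I_{11.2},0)$. It follows that
$$\operatorname{Cov}(s_D,s)=0,\qquad \operatorname{Var}s_D=\operatorname{Cov}(s_D,\Sigma s_p)=W,\qquad\mathbb E_0gs_D=\mu.$$
Since $\mathcal I^{-1}\eta=(0^\top,b^\top)^\top-G\mu$, the representation of $(X,D)$ follows. Also $\mu\in\operatorname{range}(W)$, because $s_D\in\operatorname{range}(W)$ almost surely.

For a square integrable random vector $Y$, the linear space $\{\mathbb E_0gY:g\text{ bounded}\}$ has orthogonal complement $\{a:a^\top Y=0\text{ a.s.}\}$. It therefore equals the range of $\mathbb E_0YY^\top$. Take $Y=(1,s_p,s_D-Ws_p,s_2)$, whose four blocks are mutually orthogonal. The third block has variance $W-W\Sigma^{-1}W$, which has the same range as $W$ because $W\prec\Sigma$. Thus we can arrange $\mathbb E_0gY=(0,0,\mu,\mathcal I_{22}b)$ for any $\mu\in\operatorname{range}(W)$ and any $b$. ∎

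We record two facts for later use. First, by Assumption 3, if $\pi\approx N(m_n,V_n)$ and $(m_n,V_n)\Rightarrow(m,V)$, then the quantity trimmed in $\mathrm R_\kappa$ converges in law to $\|m\|^2_\Upsilon+\kappa\operatorname{tr}\Upsilon V$. Bounded and then monotone convergence give
$$\mathrm R_\kappa(\pi)=\mathbb E\big[\|m\|_\Upsilon^2+\kappa\operatorname{tr}\Upsilon V\big].\tag{A.1}$$
Second, put $\psi=t_2+\mathcal I_{22}^{-1}\mathcal I_{21}t_1$. Under $N(X_n,\Sigma_{\rm cut})$,
$$t_1\sim N(\Sigma S_{p,n},\Sigma)\quad\text{and}\quad\psi\sim N(\mathcal I_{22}^{-1}S_{2,n},\mathcal I_{22}^{-1})\quad\text{independently}.\tag{A.2}$$

**Proof of Proposition 1.** Take $b=0$, and put $T=\operatorname{tr}QW$ and $\lambda=\lambda_{\max}(QW)>0$. Posterior expected loss is linear in the mixing weight. Arguing as for (A.1), the P-risk of the mixture minus that of the cut posterior is
$$\mathbb E\big[\omega\{\|X-GD\|_\Upsilon^2-\|X\|^2_\Upsilon-T\}\big]=\mathbb E\big[\omega\{2\mu^\top QD-\|D\|_Q^2-T\}\big].$$

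Choose $v\ne0$ with $WQv=\lambda v$, and put $\xi=v^\top QD=\lambda v^\top W^+D$. Average the last display over $\mu\sim N(\alpha v,W)$, for $\alpha\in\mathbb R$. Then $D\sim N(\alpha v,2W)$ and $\mathbb E[\mu\mid D]=(D+\alpha v)/2$, so the average is $\mathbb E[\omega(\alpha\xi-T)]$. After a change of measure, the hypothesis gives
$$\mathbb E_{D\sim N(0,2W)}\big[\omega(D)\,e^{\alpha\xi/(2\lambda)}(\alpha\xi-T)\big]\le0\qquad\text{for all }\alpha.$$
The integrand is bounded below uniformly in $\alpha$. It tends to $+\infty$ on $\{\omega>0,\ \pm\xi>0\}$ as $\alpha\to\pm\infty$. By Fatou's lemma both sets are null, and $\xi\ne0$ almost everywhere. ∎

**Proof of Lemma 2.** The exponential factor in (1) is at most one. Multiplying by it therefore preserves the weighted $L^1$ approximation of $\pi_{\rm cut}$. Its integral against $N(X_n,\Sigma_{\rm cut})$ is bounded away from zero in probability, because $X_n$, $\sqrt n(\widetilde\theta_1-\theta_{1,0})$ and $\sup_\omega\|J_\omega\|$ are $O_p(1)$. Normalizing therefore preserves the approximation too.

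In (A.2) the factor changes only the law of $t_1$. Note that $(\widehat\Sigma-\omega\widehat B)J_\omega\widehat\Sigma=\omega\widehat B$. Completing the square shows that, up to $o_p(1)$, the mean of $t_1$ moves by $-\omega BW^+D_n$ and its covariance becomes $\Sigma-\omega B$. This proves (2).

Now apply (A.1) and expand the square, using
$$X^\top\Upsilon G=b^\top C+(D-\mu)^\top Q+U^\top\Upsilon G.$$
The term in $U$ has expectation zero, and (3) follows. ∎

## B Proofs of Main Results

### B.1 Theorem 1 and Corollary 1

Write $H=Q^{1/2}BQ^{1/2}$, $T=\operatorname{tr}H$, $\lambda=\lambda_{\max}(H)>0$ and $y=Q^{1/2}BW^+D$. Let $\Delta$ denote the difference in (3). Since $B\preceq W$, we have $BW^+W=B$.

**Proof of Theorem 1(i)–(ii).** The weight (4) is regular, with $\omega=\min\{1,\gamma/\|y\|^2\}$. The map $D\mapsto\omega QBW^+D=Q^{1/2}\omega y$ is Lipschitz. Stein's (1981) identity on $\operatorname{range}(W)$ gives
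$$\mathbb E[\omega(D-\mu)^\top QBW^+D]=\mathbb E\left[\omega T-2\gamma\frac{y^\top Hy}{\|y\|^4}\mathbb I(\|y\|^2>\gamma)\right].$$
Since $CB=0$,
$$\Delta=\mathbb E\big[\{\|y\|^2-(2+\kappa)T\}\mathbb I(\|y\|^2\le\gamma)\big]+\mathbb E\left[\omega\left\{\gamma-(2+\kappa)T+4\frac{y^\top Hy}{\|y\|^2}\right\}\mathbb I(\|y\|^2>\gamma)\right].\tag{B.1}$$
Hence
$$-\Delta\ge(\bar\gamma-\gamma)\mathbb E\omega+4\lambda\Pr(\|y\|^2\le\gamma).$$
The probability is positive, because $D$ has a positive density on $\operatorname{range}(W)$. By Jensen's inequality,
$$\mathbb E\omega\ge\mathbb E\frac{\gamma}{\gamma+\|y\|^2}\ge\frac{\gamma}{\gamma+\mathbb E\|y\|^2}.$$
This proves (i). Part (ii) follows from (i), since (A.1) gives
$$\mathrm R_\kappa(\pi_{\rm full})-\mathrm R_\kappa(\pi_{\rm cut})=\|\mathcal I^{-1}\eta\|^2_\Upsilon-\|b\|^2_{\Upsilon_{22}}-(1+\kappa)\operatorname{tr}\Upsilon\mathcal M.\qquad∎$$

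**Proof of Theorem 1(iii).** Suppose that $\Delta\le0$ for all $(\mu,b)$. As (3) is affine in $b$, we have $\mathbb E[\omega CBW^+D]=0$ for every $\mu$. Completeness of the normal location family gives $\omega CBW^+D=0$ almost everywhere. If $CB\ne0$, then $CBW^+$ does not vanish on $\operatorname{range}(W)$, so the weight is trivial.

It remains to treat $\bar\gamma\le0$, which means
$$\beta:=(2+\kappa)T/2\le2\lambda.$$
Take $b=0$, and suppose that $\omega$ is not trivial. We derive a differential inequality that has no global solution, a strategy going back to Hodges and Lehmann (1951) and Stein (1956). Here the inequality comes from priors that move along the flow of the shrinkage direction.

*Step 1: the averaged risk.* On $\operatorname{range}(W)$, the map $A=WQBW^+$ is similar to
$$(W^{1/2}QW^{1/2})\{(W^+)^{1/2}B(W^+)^{1/2}\}.$$
A product of two positive semidefinite matrices is diagonalizable with nonnegative eigenvalues (Horn and Johnson, 2013, Section 7.6). The nonzero eigenvalues of $A$ are those of $H$.

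Choose linear coordinates $x\in\mathbb R^r$ for $D$ in which $A$ is diagonal with first entry $\lambda$. Rescale them so that the covariance $V$ of $x$ satisfies $V\preceq I/2$. Since $AD=WQ^{1/2}y$, there is $c_1>0$ with $\|y\|^2\ge c_1x_1^2$. Also,
$$(D-\mu)^\top QBW^+D=(x-\mathbb Ex)^\top V^{-1}Ax.$$

Call $p$ a *marginal* if it is the convolution of $N(0,V)$ with a finite nonnegative measure that has second moments. Integrating $\Delta\le0$ against that measure gives
$$c_1\int\omega^2x_1^2\,p\,\mathrm dx\le\int\omega\{\kappa Tp-2(Ax)^\top\nabla p\}\,\mathrm dx.\tag{B.2}$$

*Step 2: moving marginals.* For $\tau\ge0$ let $\varphi_\tau$ be the $N(0,e^{2\tau A})$ density, and let $\mathbb E_\tau$ denote expectation under it. Put $\xi=e^{-\lambda\tau}x_1$, which is standard normal under $\mathbb E_\tau$. For $L>0$ let $f_L(\xi)=\cosh(L\xi)-1$, and define
$$F(\tau)=e^{\beta\tau}\mathbb E_\tau\omega,\qquad F_L(\tau)=e^{\beta\tau}\mathbb E_\tau[\omega f_L(\xi)].$$
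Both are finite and smooth in $\tau$.

Each of $p=\varphi_\tau$ and $p=\varphi_\tau f_L(\xi)$ satisfies $\partial_\tau p=-Tp-(Ax)^\top\nabla p$. For these two functions, the right side of (B.2) therefore equals $2e^{-\beta\tau}F'(\tau)$ and $2e^{-\beta\tau}F_L'(\tau)$ respectively.

The density $\varphi_\tau$ is a marginal, because $e^{2\tau A}\succeq V$. We claim that $\varphi_\tau\{f_L(\xi)+L^2e^{-2\lambda\tau}\}$ is also a marginal. As $V\preceq I/2$, it suffices to deconvolve $N(0,1/2)$ from each coordinate, and only the first coordinate needs checking.

On the $\xi$ scale, the variance to be removed is $v=e^{-2\lambda\tau}/2\le1/2$. The function $N(\xi;0,1)\{f_L(\xi)+2L^2v\}$ is the convolution of $N(0,v)$ with
$$N(\xi;0,1-v)\left\{e^{-L^2v/(2-2v)}\cosh\frac{L\xi}{1-v}-1+2L^2v\right\}.$$
The term in braces is at least $e^{-L^2v}-1+2L^2v\ge0$, which proves the claim.

Applying (B.2) to the two marginals gives $F'\ge0$ and
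$$F_L'+L^2e^{-2\lambda\tau}F'\ge\frac{c_1}2e^{(\beta+2\lambda)\tau}\mathbb E_\tau[\omega^2\xi^2f_L(\xi)]\ge c_Le^{(2\lambda-\beta)\tau}F_L^2\ge c_LF_L^2.\tag{B.3}$$
The middle step is the Cauchy–Schwarz inequality, with $c_L=c_1/\{2\mathbb E_\tau[f_L(\xi)/\xi^2]\}$. This constant is positive and does not depend on $\tau$.

*Step 3: the error term.* Taking $p=\varphi_\tau$ in (B.2) and using $0\le\omega\le1$ gives $c_1\mathbb E_\tau[\omega^2x_1^2]\le(2+\kappa)T$. Hence
$$\mathbb E_\tau\omega\le\Pr(|\xi|\le e^{-\lambda\tau/2})+e^{-\lambda\tau/2}\mathbb E_\tau[\omega|x_1|]\le c_2e^{-\lambda\tau/2},$$
where $c_2$ depends on neither $\tau$ nor $L$. Thus $F(\tau)\le c_2e^{3\lambda\tau/2}$. Integration by parts gives $\int_0^\infty e^{-2\lambda\tau}F'\,\mathrm d\tau\le4c_2$.

*Step 4: contradiction.* Integrating (B.3) gives
$$F_L(\tau)\ge F_L(0)-4c_2L^2+c_L\int_0^\tau F_L^2.$$
Since $\omega$ is not trivial, $F_L(0)$ grows at least exponentially in $L$. Fix $L$ with $F_L(0)-4c_2L^2\ge1$. Then $Y(\tau)=1+c_L\int_0^\tau F_L^2$ satisfies $Y'\ge c_LY^2$. This forces $0<1/Y(\tau)\le1-c_L\tau$ for every $\tau\ge0$, which is impossible. ∎

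**Proof of Corollary 1.** (i) Let $B=\epsilon(P_{\mathcal N}QP_{\mathcal N})^+$, with $\epsilon>0$ small enough that $B\preceq W$. Then $CB=0$, and $QB$ has exactly $r_\Upsilon$ nonzero eigenvalues, all equal to $\epsilon$. Thus $\bar\gamma=\epsilon\{(2+\kappa)r_\Upsilon-4\}$. This is positive for $\kappa=1$ if $r_\Upsilon\ge2$, and for $\kappa=0$ if $r_\Upsilon\ge3$.

Conversely, if $QB=0$ then $\Upsilon GB=0$, and the risk equals that of the cut posterior. Otherwise, Theorem 1(iii) shows that dominance requires $\operatorname{range}(B)\subseteq\mathcal N$ and $4/3<T/\lambda\le\operatorname{rank}H\le r_\Upsilon$.

(ii) Put $E=\Upsilon_{22}^{-1}\Upsilon_{21}$ and $\Upsilon_{11.2}=\Upsilon_{11}-\Upsilon_{12}E\succ0$. Then
$$\|t\|^2_\Upsilon=\|t_1\|^2_{\Upsilon_{11.2}}+\|t_2+Et_1\|^2_{\Upsilon_{22}}.$$
The loss matrix $\operatorname{diag}(\Upsilon_{11.2},0)$ has $C=0$ and $r_\Upsilon=r$. Draw $\theta_1$ from the SMP constructed in (i) for this loss, taking $\gamma\le\epsilon(2r-4)$ if $r\ge3$. Draw $\theta'$ independently from the cut posterior, and set $\theta_2=\theta_2'+\widehat E(\theta_1'-\theta_1)$. The second term of the loss then has the same limiting risk as under the cut posterior. The first has smaller risk by Theorem 1(i). ∎

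### B.2 Theorem 2

The main step is an exact comparison of Gaussian laws. Our proof differentiates a probability with respect to the shrinkage constant, a device Hwang and Casella (1982) used for recentred confidence sets.

**Lemma B.1.** *There are absolute constants $\gamma_0,c_0>0$ for which the following holds. Let $r\ge2$, let $(\gamma,c)$ satisfy (5), and let*
$$x\sim N(m,I_r),\qquad a=\frac{\gamma}{c+\|x\|^2},\qquad\vartheta\mid x\sim N\{(1-a)x,(1-a)I_r\}.$$
*Then $\Pr(\|\vartheta-m\|^2\le u)>\Pr(2\chi_r^2\le u)$ for all $m\in\mathbb R^r$ and $u>0$.*

**Proof.** Fix $m$ and $c$, write $u=4\rho^2$, and let $\Psi(\gamma)$ denote the first probability. It is continuous in $\gamma$, and the second probability is $\Psi(0)$. Condition (5) is preserved when $\gamma$ decreases. It therefore suffices to prove that $\Psi'(\gamma)>0$ under (5).

*Step 1: a flux formula.* Put $k=1/(1-a)$. The conditional density $p_a(\vartheta\mid x)$ satisfies
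$$\partial_ap_a=\tfrac12\operatorname{div}_\vartheta\{(x+k\vartheta)p_a\},\qquad p_a=N(\vartheta;x,I)\,\Lambda,\qquad\Lambda=k^{r/2}\exp\left(\frac{a\|x\|^2-ak\|\vartheta\|^2}2\right).$$
Moreover, $\partial_\gamma a=a/\gamma$, and
$$N(x;m,I)\,N(\vartheta;x,I)=N(\vartheta;m,2I)\,N\{x;(m+\vartheta)/2,I/2\}.$$

For $v\in\mathbb R^r$ and $\varepsilon\sim N(0,I/2)$, set
$$z=m+v,\qquad\vartheta=m+2v,\qquad x=z+\varepsilon,\qquad h=a\Lambda,\qquad\mathcal V(v)=\mathbb E[h\,(x+k\vartheta)].$$
For the rest of this proof, $\mathbb E$ is expectation over $\varepsilon$, and $\langle\cdot\rangle$ is the average over the sphere $\|v\|=\rho$. The function $h$ is bounded, and its derivatives are polynomially bounded, so differentiation under the integrals is justified.

The density $N(\vartheta;m,2I)$ is constant on the sphere. By the divergence theorem, $\Psi'(\gamma)$ is therefore a positive multiple of $\langle\mathcal V^\top v\rangle$. We show that this average is positive.

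*Step 2: the case $r\ge3$.* Let $P_v=I-vv^\top/\rho^2$. The divergence theorem on the sphere gives
$$(r-1)\langle\mathcal V^\top v\rangle=\rho^2\langle\operatorname{tr}(P_v\nabla\mathcal V)\rangle.$$
We show that the trace is positive at every point of the sphere.

Regard $h$ as a function of $(x,\vartheta)$. From $\nabla_xa=-2a^2x/\gamma$ and $a\|x\|^2=\gamma-ac$ we obtain
$$\nabla_x\log h=\sigma x,\qquad\nabla_\vartheta\log h=-ak\vartheta,\qquad\sigma=\frac{a^2}\gamma\big(c-rk+k^2\|\vartheta\|^2\big)-\frac{2a}\gamma.$$
Also $\nabla_xk=-2a^2k^2x/\gamma$ and $\nabla_v=\nabla_x+2\nabla_\vartheta$. Put $\xi=P_vx$ and $\zeta=P_v\vartheta=P_vz$. Then
$$\operatorname{tr}(P_v\nabla\mathcal V)=\mathbb E\,h\left[(r-1)(1+2k)+\sigma\|\xi\|^2+\left(k\sigma-2ak-\frac{2a^2k^2}\gamma\right)\xi^\top\zeta-2ak^2\|\zeta\|^2\right].\tag{B.4}$$

We have $1\le k\le\bar k:=c/(c-\gamma)$, and (5) gives $c\ge(r+2)\bar k$. Consequently
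$$\sigma\ge-\frac{2a}\gamma,\qquad k\sigma-2ak-\frac{2a^2k^2}\gamma\ge-2a\bar k\left(1+\frac1\gamma\right).\tag{B.5}$$

Although $\xi^\top\zeta$ has no fixed sign, we may still substitute a lower bound for its coefficient. Indeed, let $\chi\ge0$ be a bounded function of $\|x\|$. Symmetry about the direction of $z$, together with the pairing of $x$ with $-x$, shows that $\mathbb E[\chi x]$ is a nonnegative multiple of $z$. Hence
$$\mathbb E[\chi\,\xi^\top\zeta]\ge0.\tag{B.6}$$
For fixed $v$, each of $a$, $k$, $\sigma$ and $h$ is a bounded function of $\|x\|$.

Define
$$M_0=\mathbb E[ah]\,\|\zeta\|^2,\qquad M_1=\mathbb E[ah\,\xi^\top\zeta],\qquad M_2=\mathbb E[ah\|\xi\|^2].$$
By (B.4)–(B.6),
$$\operatorname{tr}(P_v\nabla\mathcal V)\ge3(r-1)\mathbb Eh-\frac2\gamma M_2-2\bar k\left(1+\frac1\gamma\right)M_1-2\bar k^2M_0.\tag{B.7}$$

Gaussian integration by parts in the direction $\zeta$ gives
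$$M_1-M_0=\tfrac12\mathbb E[ah(\sigma-2a/\gamma)\,\xi^\top\zeta].$$
Since $\sigma-2a/\gamma\ge-4/c$, (B.6) yields $M_0\le(1+2/c)M_1$. Combining this with $M_1^2\le M_0M_2$ gives
$$M_1\le(1+2/c)M_2,\qquad M_0\le(1+2/c)^2M_2.$$
Finally, $M_2<\gamma\mathbb Eh$ because $a\|x\|^2<\gamma$. As $\bar k(1+2/c)=K$, (B.7) gives
$$\operatorname{tr}(P_v\nabla\mathcal V)>\{3(r-1)-2(1+K)(1+K\gamma)\}\,\mathbb Eh\ge0.$$

*Step 3: the case $r=2$.* Assume $\gamma\le1$ and $c\ge240$. Then $k\le2$ and $\Lambda\le4$. Put $R=(c+\|m\|^2)^{1/2}$. Below, $C_1,C_2,C_3$ are positive absolute constants.

First suppose $\rho\ge3R/4$. Then $\|m\|\le4\rho/3$ and $\|\vartheta\|\le10\rho/3$, and on the sphere
$$(x+k\vartheta)^\top v=(1+k)m^\top v+(1+2k)\rho^2+\varepsilon^\top v\ge\rho(\rho/3-\|\varepsilon\|).$$
On $\{\|\varepsilon\|\le1\}$ we have $\rho/3-\|\varepsilon\|\ge1$. On this event $a$ is at least an absolute multiple of $\gamma/\rho^2$, and $\Lambda\ge e^{-\|\vartheta\|^2/c}\ge e^{-\rho^2/20}$. Everywhere $h\le\gamma$. Since $\Pr(\|\varepsilon\|>s)=e^{-s^2}$, it follows that
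$$\frac{\mathcal V^\top v}{\gamma\rho}\ge C_1\rho^{-2}e^{-\rho^2/20}-\mathbb E\big[\|\varepsilon\|\,\mathbb I(\|\varepsilon\|>\rho/3)\big]\ge C_1\rho^{-2}e^{-\rho^2/20}-C_2\rho e^{-\rho^2/9}.$$
This is positive once $c_0$ is large enough, because $\rho\ge3\sqrt c/4$.

Now suppose $\rho<3R/4$. On the ball $\|v\|\le\rho$,
$$R/4\le(c+\|z\|^2)^{1/2}\le2R,\qquad\|\vartheta\|\le3R.$$
Replacing $z$ by any point of the segment from $z$ to $x$ changes $(c+\|z\|^2)^{1/2}$ by a factor of at most $1+\|\varepsilon\|$ in either direction.

Write $O^*$ for a bound that holds up to an absolute constant times a fixed power of $1+\|\varepsilon\|$. Along that segment, $\nabla^ja=O^*(\gamma R^{-2-j})$ for $j=0,1,2$. The formulas for $k$ and $\Lambda$, together with $\Lambda\le4$, then give
$$k-1,\ \Lambda-1=O^*(\gamma),\qquad\nabla_vk,\ \nabla_v\Lambda=O^*(\gamma/R).$$
By the product rule and the mean value theorem, respectively,
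$$\nabla_v\{h(x+k\vartheta)-a(x)(x+\vartheta)\}=O^*(\gamma^2/R^2),$$
$$\nabla_v\{a(x)(x+\vartheta)-a(z)(z+\vartheta)\}=O^*(\gamma/R^3).$$

Let $\mathcal V_0(v)=a(z)(z+\vartheta)=a(z)(2z+v)$. Taking expectations bounds $\nabla(\mathcal V-\mathcal V_0)$ on the ball. Since $\langle v\rangle=0$, we may subtract the value of $\mathcal V-\mathcal V_0$ at $v=0$ to obtain
$$|\langle(\mathcal V-\mathcal V_0)^\top v\rangle|\le C_3(\gamma+c^{-1/2})\,\gamma\rho^2/R^2.$$
In the plane, $\operatorname{div}\{a(z)z\}=2\gamma c/(c+\|z\|^2)^2>0$, so $\langle a(z)z^\top v\rangle\ge0$. Therefore
$$\langle\mathcal V_0^\top v\rangle\ge\rho^2\langle a(z)\rangle\ge\gamma\rho^2/(4R^2).$$
Choosing $\gamma_0$ and $c_0$ so that also $C_3(\gamma_0+c_0^{-1/2})<1/4$ completes the proof. ∎

**Proof of Theorem 2.** (i) By (2), the left side of (6) is $\Pr(\|t\|_\Upsilon^2\le u)$, where $t$ is drawn from the limiting normal law given $(X,D)$. The right side is the same probability with $\omega=0$. Put
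$$e_0=\Sigma^{-1/2}X_1\sim N(0,I),\qquad x=w^{-1}\Sigma^{-1/2}B_*W^+D,\qquad m=x-Pe_0.$$
Since $\operatorname{Cov}(D,X_1)=W$, we have $\operatorname{Cov}(x,e_0)=P$. Thus $m$ is independent of $e_0$, and given $m$ we have $x\sim N(m,I_r)$ on the range of $P$.

Because $c\ge\gamma/w$, the limiting weight satisfies $w\omega=\gamma/(c+\|x\|^2)=a$. By (2), given $(X,D)$,
$$\Sigma^{-1/2}t_1\sim N(e_0-ax,\ I-aP).$$
Hence, given $m$, the vector $\vartheta=m+P\Sigma^{-1/2}t_1$ has the law in Lemma B.1.

By (A.2),
$$\|t\|^2_{\Sigma_{\rm cut}^{-1}}=\|\vartheta-m\|^2+\|(I-P)\Sigma^{-1/2}t_1\|^2+\|\psi\|^2_{\mathcal I_{22}}.\tag{B.8}$$
For the other choice of $\Upsilon$, the last term is absent. The vector $(I-P)e_0$ is independent of $(m,Pe_0)$, and $s_2$ is uncorrelated with both $s_p$ and $s_D$. So the last two terms in (B.8) are independent of $(m,\vartheta)$, and they have the same joint law as under the cut posterior.

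Their sum is less than $u$ with positive probability. Conditioning on this sum and on $m$, Lemma B.1 gives (6). The assertion about $\ell$ follows from this strict stochastic ordering, since the weight $1+\|t\|^3$ in (2) permits passage to the limit as in (A.1).

(ii) Only the component $\vartheta$ differs between the two limiting laws, so we again condition on $m$. As $K>1$, (5) implies $\gamma<(3r-7)/4$, and so $3\gamma/2<2(r-2)$. By Stein's identity, the difference in $\mathrm R_0$ is
$$\mathbb E[a^2\|x\|^2-2\operatorname{div}(ax)]\le\{\gamma-2(r-2)\}\,\mathbb Ea<0.$$

For the log density, put $\alpha=a/(1-a)=\gamma/(c-\gamma+\|x\|^2)$. Twice the difference between the negative log densities at the true value is
$$\alpha\|x-m\|^2-2\alpha x^\top(x-m)+a\alpha\|x\|^2-r\log(1+\alpha).$$
After Gaussian integration by parts, its expectation is
$$\mathbb E\big[r\{\alpha-\log(1+\alpha)\}+\operatorname{tr}\nabla^2\alpha-2\operatorname{div}(\alpha x)+a\alpha\|x\|^2\big].$$
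Using $c-\gamma\ge r+2$, the four terms satisfy
$$r\{\alpha-\log(1+\alpha)\}\le\frac{r\alpha^2}2\le\frac{\gamma\alpha}2,\qquad\operatorname{tr}\nabla^2\alpha\le\frac{(8-2r)\alpha^2}\gamma,$$
$$\operatorname{div}(\alpha x)=(r-2)\alpha+\frac{2(c-\gamma)\alpha^2}\gamma,\qquad a\alpha\|x\|^2\le\gamma\alpha.$$
The terms in $\alpha^2/\gamma$ have a negative sum. The expectation is therefore at most $\{3\gamma/2-2(r-2)\}\mathbb E\alpha<0$.

(iii) Integrating the weak form of (6) over $u$ gives $\mathrm R_1(\pi^B_{\widehat\omega})\le\mathrm R_1(\pi_{\rm cut})$ for all $\eta$, under the loss $\|\theta-\theta_0\|^2_\Upsilon$. Here $Q=\Sigma^{-1}$ and $QB$ has rank one. Hence $\bar\gamma=-\lambda_{\max}(QB)<0$, and Theorem 1(iii) shows that the weight is trivial. ∎
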